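# The minimax rate for Archimedean risk dependence in the competing risks model under exclusion restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exclusion restrictions identify the parameter of an Archimedean copula between two competing risks with nonparametric marginals. We determine how fast it can be estimated from continuous covariates. Suppose that the marginals have Hölder smoothness $s$ in $p$ covariates common to both risks, that each varies Hölder continuously with covariates excluded from the other, and that the covariate density is positive and infinitely differentiable. Under conditions on the copula family, the minimax rate is $\max\{n^{-1/2},n^{-4s/(4s+p)}\}$. It depends neither on the number of excluded covariates nor on their Hölder exponent, and root-$n$ confidence intervals exist for $s>p/4$. The conditions hold on compact parameter intervals away from independence for the Frank, Joe, Ali-Mikhail-Haq and positively dependent Clayton copulas, and for the Gumbel copula away from finitely many values. The main condition is also necessary for such a rate. It fails for inverse Gaussian frailty, where many excluded covariates rule out root-$n$ estimation.

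## 1 Introduction

Duration data in medicine, engineering and economics often record only the first of several possible events. Such data do not reveal how the latent durations depend on each other (Tsiatis, 1975). Identifiability is usually restored by modelling the marginals (Heckman and Honoré, 1989; Abbring and Van den Berg, 2003), and root-$n$ estimators are available when at least one marginal is parametric or semiparametric (Czado and Van Keilegom, 2023; Lo and Wilke, 2024). Hiabu et al. (2023) show that no such model is needed if the copula belongs to an Archimedean family and each risk has a covariate that is excluded from the other. They estimate the copula parameter from a cross derivative of the overall survival function and prove consistency. Their simulations need very large samples with only two covariates, and they ask for more precise estimators.

Later work has widened the identification result. Akhmedov (2026) develops inference for categorical covariates. Tedesco (2026) identifies a nonparametric generator from one excluded covariate, with asymptotic theory for the categorical case. Shih et al. (2026) identify ratios of covariate effects without restricting the copula. We know of no optimal rate for the degree of dependence when the covariates are continuous and both marginals are nonparametric. One would expect a curse of dimensionality, because the marginals are subject to it and the usual semiparametric arguments require estimating them faster than $n^{-1/4}$.

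We show that excluded covariates need not affect the rate at all. Under the assumptions of Sections 2 and 4, the minimax root mean squared error for the copula parameter is of exact order
$$r_n=\max\{n^{-1/2},\,n^{-4s/(4s+p)}\},$$
where $p$ counts only the covariates shared by the two risks and $s$ is the smoothness in them. Without shared covariates the rate is $n^{-1/2}$, for any fixed number of excluded covariates and any positive Hölder exponent. The estimator uses the survival status at one point in time, whereas the lower bound allows exact durations and causes. The main assumption is that a linear functional equation for the generator has no solution that involves the derivative in the copula parameter. If it has one, root-$n$ estimation is impossible with sufficiently many excluded covariates. Gamma frailty and inverse Gaussian frailty fall on different sides of this line.

The proof treats the powers of the error in a crude estimate of the marginals as further unknowns. This idea is related to corrections for small measurement error (Chesher, 1991; Evdokimov and Zeleneev, 2023) and to higher order orthogonality (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2026). Projecting scores observation by observation would leave nothing here, since the outcome is binary and the marginals differ between observations. We work instead across the whole range of the excluded covariates. Two difficulties arise: the errors of the two marginals multiply each other, and the new unknowns are not identified. Theorem 1 overcomes both and reduces the problem to an integral functional of a regression on the shared covariates alone. For that functional we adapt the methods of Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008), where the exponent $4s/(4s+p)$ is familiar.

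Our results concern rates. The constants depend on all dimensions and are not claimed to be optimal. The estimator is a theoretical construction which we have not studied numerically.

Section 2 sets out the model. Section 3 derives the identification formula and checks the assumptions for popular copulas. Section 4 gives the estimator and Section 5 the lower bounds.

## 2 The model

Let $T_1,T_2$ be the latent durations, $T=\min_jT_j$ and $\Delta=\operatorname{argmin}_jT_j$. Follow-up ends at time 1. We observe $n$ independent copies of $\min(T,1)$, of $\Delta$ if $T\le1$, and of covariates
$$Z=(Z_1,Z_2,X)\in[0,1]^{d_1}\times[0,1]^{d_2}\times[0,1]^p .$$
Here $d_1,d_2\ge1$, $p\ge0$ and $d=d_1+d_2+p$.

**Assumption 1** (Exclusion restriction). *For $j=1,2$, $\Pr(T_j>t\mid z)=S_j(t;z_j,x)$, where $S_j$ is continuous in $t$.*

**Assumption 2** (Archimedean copula). *(i) For some $\theta$ in a nondegenerate compact interval $\Theta$,*
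$$\Pr(T_1>t_1,T_2>t_2\mid z)=\psi_\theta\big(\phi_\theta(S_1(t_1;z_1,x))+\phi_\theta(S_2(t_2;z_2,x))\big),$$
*where $\psi_\theta=\phi_\theta^{-1}$ maps $[0,\infty)$ onto $(0,1]$. Different values of $\theta$ give different copulas.*

*(ii) For $\theta$ near $\Theta$ and $y>0$, $\psi_\theta(y)$ is infinitely differentiable in $(\theta,y)$ and real analytic in $y$, with $\psi_\theta'<0<\psi_\theta''$. The functions $\psi_\theta',\psi_\theta'',\dots$ are linearly independent.*

The last requirement excludes the independence copula. It holds whenever $\psi_\theta$ does not extend to an entire function.

Fix $t^*\in(0,1]$. Put $Y=1\{T>t^*\}$, $A(z_1,x)=\phi_\theta(S_1(t^*;z_1,x))$ and $B(z_2,x)=\phi_\theta(S_2(t^*;z_2,x))$. Then
$$\pi(z):=\Pr(Y=1\mid z)=\psi_\theta\big(A(z_1,x)+B(z_2,x)\big).\tag{1}$$

Write $\dot\psi_\theta=\partial\psi_\theta/\partial\theta$. For an integer $k\ge1$, consider the equation
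$$\tau\,\dot\psi_\theta(a+b)+\sum_{m=1}^k\{U_m(a)+V_m(b)\}\,\psi_\theta^{(m)}(a+b)=0,\qquad a,b>0,\tag{2}$$
whose unknowns are a number $\tau$ and real analytic functions $U_m,V_m$.

**Assumption 3** (Order $k$). *(i) For each $\theta\in\Theta$, every solution of (2) has $\tau=0$. (ii) For each $m\le k$, the space of solutions with $U_j=V_j=0$ for all $j>m$ has the same dimension for all $\theta\in\Theta$.*

Part (i) says that a change in $\theta$ cannot be imitated by changing the first $k$ moments of small errors in the marginals. The spaces in part (ii) are finite dimensional by Lemma 1 in the Appendix. They contain the constants $U_m=-V_m$ and often more. The Clayton copula, for example, satisfies $(1+\theta a+\theta b)\psi_\theta''+(1+\theta)\psi_\theta'=0$.

Throughout, $s>0$, $\sigma\in(0,1]$ and $M\ge3$ are fixed, and $I=[1/M,M]$. Let $\mathcal A_j$ be the set of functions $[0,1]^{d_j}\to I$ that are Hölder continuous with exponent $\sigma$ and constant $M$, and whose range has length at least $1/M$. The last condition expresses that the excluded covariates are relevant. Each $\mathcal A_j$ is compact in the supremum norm.

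## 3 Identifiability from approximate marginals

In this section $x$ is fixed and suppressed. Let $\mathbb H$ be the dual of the Sobolev space $H^R(I)$, with $R=\lceil s\rceil+2$. This Hilbert space contains the finite measures on $I$, and the map from $a$ to the point mass $\delta_a\in\mathbb H$ has $R-1$ bounded derivatives. Multiplication by a smooth function is a bounded operation on $\mathbb H$ and on the Hilbert tensor product $\mathbb H\otimes\mathbb H$.

Suppose that we know $\tilde A\in\mathcal A_1$ and $\tilde B\in\mathcal A_2$ with $|A-\tilde A|\le\epsilon$ and $|B-\tilde B|\le\epsilon$. Then the following are identified:
$$\mu=\int\delta_{\tilde A(z_1)}dz_1,\qquad \nu=\int\delta_{\tilde B(z_2)}dz_2,\qquad Q=\iint\pi(z)\,\delta_{\tilde A(z_1)}\otimes\delta_{\tilde B(z_2)}\,dz_1dz_2 .\tag{3}$$
We collect the unknown errors in
$$u_i=\int\frac{(A-\tilde A)^i}{i!}\,\delta_{\tilde A}\,dz_1,\qquad v_i=\int\frac{(B-\tilde B)^i}{i!}\,\delta_{\tilde B}\,dz_2 .$$
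Thus $u_0=\mu$ and $v_0=\nu$. Write $e=(e_1,\dots,e_k)\in\mathbb H^{2k}$, with blocks $e_m=(u_m,v_m)$. A Taylor expansion of (1) gives
$$Q=\Phi(\theta,\mu,\nu,e)+O(\epsilon^{k+1}),\qquad \Phi(\theta,\mu,\nu,e):=\sum_{i,j=0}^k\psi_\theta^{(i+j)}\cdot(u_i\otimes v_j),\tag{4}$$
where $\psi_\theta^{(m)}\cdot$ denotes multiplication by $\psi_\theta^{(m)}(a+b)$. Equation (4) does not determine $e$. It can nevertheless be solved smoothly for $\theta$.

**Theorem 1.** *Let Assumptions 1–3 hold. There are a constant $C$ and a function $\mathcal F:\mathbb H\times\mathbb H\times(\mathbb H\otimes\mathbb H)\to\mathbb R$, bounded together with its Fréchet derivatives up to order $\lceil s\rceil+4$, such that*
$$|\mathcal F(\mu,\nu,Q)-\theta|\le C\epsilon^{k+1}$$
*for all $\theta\in\Theta$, $\tilde A\in\mathcal A_1$, $\tilde B\in\mathcal A_2$, $0\le\epsilon\le1/(2M)$ and all measurable $A,B$ within $\epsilon$ of $\tilde A,\tilde B$.*

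The proof imposes finitely many normalisations on $e$ and shows that they can be met at a cost of $O(\epsilon^{k+1})$ in (4).

**Proof of Theorem 1:** It suffices to consider small $\epsilon$. The triples $\omega=(\theta,\mu,\nu)$ that can occur form a compact set $\Omega$. The derivative of $\Phi$ in $(\theta,e)$ at $(\omega,0)$ is
$$\Lambda_\omega(\tau,e)=\tau\dot\psi_\theta\cdot(\mu\otimes\nu)+\sum_{m=1}^k\psi_\theta^{(m)}\cdot(u_m\otimes\nu+\mu\otimes v_m).\tag{5}$$
By Lemma 1 and Assumption 3(i), $\Lambda_\omega$ has closed range and kernel $\{0\}\times\mathcal N(\omega)$. Here $\mathcal N(\omega)$ consists of the elements $(U_m\mu,V_m\nu)_{m\le k}$ for which $(0,U,V)$ solves (2). Let $\mathbb E_m$ be the set of $e$ whose blocks beyond the $m$th vanish, and let $\mathcal N_m(\omega)=\mathcal N(\omega)\cap\mathbb E_m$.

*Step 1: the normalisation.* Fix $\omega^*\in\Omega$ and define
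$$\mathbb S=\{e:\ e_m\perp e'_m\text{ for all }m\le k\text{ and all }e'\in\mathcal N_m(\omega^*)\}.$$
Any $e\in\mathbb E_m$ can be moved into $\mathbb S$ by subtracting elements of $\mathcal N_m(\omega^*),\mathcal N_{m-1}(\omega^*),\dots$ in turn. Also $\mathcal N(\omega^*)\cap\mathbb S=\{0\}$, because the last nonzero block of a common element would be orthogonal to itself. Hence
$$\mathbb E_m=\mathcal N_m(\omega)\oplus(\mathbb S\cap\mathbb E_m),\qquad m\le k,\tag{6}$$
holds at $\omega=\omega^*$, and $\Lambda_{\omega^*}$ is bounded below on $\mathbb R\times\mathbb S$.

The lower bound persists for $\omega\in\Omega$ near $\omega^*$, so that $\mathcal N(\omega)\cap\mathbb S=\{0\}$. By Assumption 3(ii) and a count of dimensions, (6) holds for these $\omega$ as well. Let $\Pi$ be the projection onto $\mathcal N(\omega)$ along $\mathbb S$. It maps each $\mathbb E_m$ into itself. It is uniformly bounded, since $\|e-\Pi e\|\le C\|\Lambda_\omega(0,e)\|$. All bounds in the next step are uniform in $\omega$ near $\omega^*$.

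*Step 2: meeting the normalisation.* Call $e$ graded if $\|e_m\|=O(\epsilon^m)$ for all $m$. The element in (4) is graded. We claim that for each graded $e$ there is a graded $e^+$ with
$$\Phi(\omega,e^+)=\Phi(\omega,e)+O(\epsilon^{k+1}),\qquad\|\Pi e^+\|\le C\epsilon\|\Pi e\|.\tag{7}$$

Write $\Pi e=(U_m\mu,V_m\nu)_m$. By Lemma 1, $U_m$, $V_m$ and each of their derivatives are $O(\|\Pi e\|)$ on $I$. They are also $O(\epsilon^m)$. This follows by applying $\Pi$ and Lemma 1 to each block of $e$ separately, since only the blocks $e_j$ with $j\ge m$ contribute to $U_m$ and $V_m$.

In new variables $\alpha,\beta$, define the differential operators
$$D=\sum_{m=1}^kU_m(\alpha)\partial_\alpha^m,\quad D'=\sum_{m=1}^kV_m(\beta)\partial_\beta^m,\quad E=\sum_{j=0}^k\frac{(-D)^j}{j!},\quad E'=\sum_{j=0}^k\frac{(-D')^j}{j!}.$$
Equation (2) says that $(D+D')\psi_\theta(\alpha+\beta)=0$. Since $D$ and $D'$ commute, $EE'$ equals $\sum_{j\le k}(-D-D')^j/j!$ plus products of more than $k$ factors $D$ or $D'$. Therefore
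$$EE'\psi_\theta(\alpha+\beta)=\psi_\theta(\alpha+\beta)+O(\epsilon^{k+1})\tag{8}$$
on $I^2$, and each derivative of the remainder is of the same order.

A finite sequence $u=(u_0,u_1,\dots)$ in $\mathbb H$ acts on smooth functions $G(a,\alpha)$ by $u[G]=\sum_iu_i(\partial_\alpha^iG|_{\alpha=a})$, and $v$ acts likewise in $(b,\beta)$. In this notation the value of $\Phi(\omega,e)$ at a test function $G(a,b)$ is
$$(u\otimes v)[G(a,b)\,\psi_\theta(\alpha+\beta)].$$
Leibniz' rule gives a finite sequence $u^+$ with $u^+[G]=u[EG]$. It has three properties.

- We have $u_0^+=\mu$, because $D$ has no term of order zero.
- Each term of $u_i^+$ is some $u_j$ times a product of derivatives of $U_{m_1},\dots,U_{m_l}$, where $j+m_1+\dots+m_l\ge i$. Hence $u_i^+=O(\epsilon^i)$.
- For $1\le i\le k$ we have $u_i^+=u_i-U_i\mu+O(\epsilon\|\Pi e\|)$. Indeed, every other term contains two factors $U$, or one factor $U$ and some $u_j$ with $j\ge1$.

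Define $v^+$ from $E'$ in the same way, and let $e^+=(u_m^+,v_m^+)_{1\le m\le k}$. The omitted entries are $O(\epsilon^{k+1})$, so (8) gives the first part of (7). The second part follows from $e^+=e-\Pi e+O(\epsilon\|\Pi e\|)$.

We apply (7) $k$ times, which makes $\|\Pi e\|=O(\epsilon^{k+1})$, and then subtract $\Pi e$. This gives
$$Q=\Phi(\omega,e^\circ)+O(\epsilon^{k+1})\quad\text{for some }e^\circ\in\mathbb S\text{ with }\|e^\circ\|=O(\epsilon).\tag{9}$$

*Step 3: inversion.* Restrict $e$ to $\mathbb S$. The map $(\theta,\mu,\nu,e)\mapsto(\mu,\nu,\Phi)$ is smooth, and its derivative at $(\omega^*,0)$ is bounded below. Composing it with the orthogonal projection onto the range of this derivative, we obtain a smooth local left inverse from the inverse function theorem. By (9), the $\theta$-coordinate $\mathcal F^*$ of this inverse satisfies $\mathcal F^*(\mu,\nu,Q)=\theta+O(\epsilon^{k+1})$ for $\omega$ near $\omega^*$.

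The map $\omega\mapsto(\mu,\nu,\Phi(\omega,0))$ is continuous. It is injective on $\Omega$, since $\psi_\theta$ is determined by its values on an interval. It is thus a homeomorphism onto a compact set, and $(\mu,\nu,Q)$ lies within $O(\epsilon)$ of the image of $\omega$. Cover this compact set by finitely many balls, so small that the corresponding $\mathcal F^*$ is valid and has bounded derivatives on the ball of twice the radius. A smooth partition of unity subordinate to these balls combines the functions $\mathcal F^*$ into $\mathcal F$. $\square$

We now check Assumption 3 for the usual families. By Lemma 1(iii), part (i) holds for all $k$ unless
$$\dot\psi_\theta=\sum_mp_m\psi_\theta^{(m)}\quad\text{for finitely many polynomials }p_m,\ m\ge1.\tag{10}$$

For part (ii), suppose that for every $m$ the span of $\psi_\theta',\dots,\psi_\theta^{(m)}$ equals that of $\gamma\ell,\dots,\gamma\ell^m$. Here $\gamma$ has no zeros on $(0,\infty)$, and $\ell$ is meromorphic and depends on $\theta$ only through a real translation. A triangular change of unknowns turns (2), with $\tau=0$, into $\sum_m\{U_m(a)+V_m(b)\}\ell(a+b)^m=0$. The unknowns are entire by Lemma 1(iii) and absorb the translation. So part (ii) holds for all $k$.

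Below, $\ell_c(y)=c/(e^y-c)$, which satisfies $\ell_c'=-\ell_c-\ell_c^2$. None of the following functions $\psi_\theta$ is entire, and each satisfies Assumption 2.

**Example 1** (Clayton copula): $\psi_\theta(y)=(1+\theta y)^{-1/\theta}$ with $\Theta\subset(0,\infty)$. Take $\gamma=\psi_\theta$ and $\ell(y)=1/(y+1/\theta)$. Equation (10) fails because $\dot\psi_\theta/\psi_\theta$ contains the term $\theta^{-2}\log(1+\theta y)$ and is not rational.

**Example 2** (Frank copula): $\psi_\theta(y)=-\theta^{-1}\log(1-ce^{-y})$ with $c=1-e^{-\theta}$ and $0\notin\Theta$. Take $\gamma=1$ and $\ell=\ell_c$. Here $\dot\psi_\theta+\psi_\theta/\theta$ is a multiple of $\psi_\theta'$. So (10) would make $\psi_\theta$ meromorphic, which it is not.

**Example 3** (Joe copula): $\psi_\theta(y)=1-(1-e^{-y})^{1/\theta}$ with $\Theta\subset(1,\infty)$. Take $\gamma=1-\psi_\theta$ and $\ell=\ell_1$. Equation (10) fails because $\dot\psi_\theta/\gamma=\theta^{-2}\log(1-e^{-y})$ is not meromorphic.

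**Example 4** (Ali-Mikhail-Haq copula): $\psi_\theta(y)=(1-\theta)/(e^y-\theta)$ with $\Theta\subset(-1,1)\setminus\{0\}$. Take $\ell=\ell_\theta$ and $\gamma=1+\ell$. Both sides of (10) are meromorphic. As $y\to-\infty$, the left side tends to $\theta^{-2}$ and the right side to zero.

**Example 5** (Gumbel copula): $\psi_\theta(y)=\exp(-y^{1/\theta})$ with $\Theta\subset(1,\infty)$. Here $y^m\psi_\theta^{(m)}/\psi_\theta$ is a polynomial of degree $m$ in $y^{1/\theta}$ without constant term. Equation (10) fails because $\dot\psi_\theta/\psi_\theta=\theta^{-2}y^{1/\theta}\log y$.

Suppose that $\Theta$ avoids the finitely many values for which $j/\theta$ is an integer for some $1\le j<k$. Continuation around zero then multiplies $y^{1/\theta},\dots,y^{k/\theta}$ by distinct factors, so these powers are linearly independent over the meromorphic functions. Working down from $m=k$, (2) forces $U_m=-V_m$ to be constant. Hence part (ii) holds.

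**Example 6** (Inverse Gaussian frailty): $\psi_\theta(y)=\exp(\theta-\sqrt{\theta^2+y})$ with $\theta>0$. Differentiation gives
$$\dot\psi_\theta=4(\theta^2+y)\psi_\theta''+2(1+\theta)\psi_\theta'.$$
So Assumption 3(i) fails for $k=2$.

## 4 Estimation

We use the following conditions, where $C^s$ is the usual Hölder space.

- **A1** The density $q$ of $Z$ is positive and infinitely differentiable on $[0,1]^d$.
- **A2** For every $x$, $A(\cdot,x)\in\mathcal A_1$ and $B(\cdot,x)\in\mathcal A_2$. For all $z_1,z_2$, the $C^s$ norms of $A(z_1,\cdot)$ and $B(z_2,\cdot)$ are at most $M$.
- **A3** The order in Assumption 3 satisfies $k>d/(2s_0)$, where $s_0=\min(s,\sigma)$.

For a given copula family and a given $q$, let $\mathcal P$ be the set of models that satisfy Assumptions 1 and 2 and A2. The covariates may be dependent, and the estimator does not use knowledge of $q$.

Split the sample into five parts of size $N=\lfloor n/5\rfloor$. By A3 we can fix $\kappa$ with $1/(2k+2)<\kappa<s_0/(2s_0+d)$. From the first part, Lemma 2 constructs an estimate $\hat q$ and a preliminary fit $\tilde\pi=\psi_{\tilde\theta}(\tilde A+\tilde B)$ that satisfies A2 and has error $O(n^{-\kappa})$. Define $\mu_x,\nu_x,Q_x$ by (3) at each $x$, and define $\tilde Q_x$ in the same way with $\tilde\pi$ in place of $\pi$.

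On the other four parts, numbered $j=0,\dots,3$, put
$$W_i=\frac{Y_i-\tilde\pi(Z_i)}{\hat q(Z_i)}\,\delta_{\tilde A(Z_{1i},X_i)}\otimes\delta_{\tilde B(Z_{2i},X_i)},\qquad\hat f_j=\frac1N\sum_{i\in\text{part }j}W_i\,\delta_{X_i}.$$
Given the first part, the vector valued measure $\hat f_j$ has mean $f(x)\,dx$, where
$$f(x)=\iint(\pi-\tilde\pi)\frac q{\hat q}\;\delta_{\tilde A}\otimes\delta_{\tilde B}\,dz_1dz_2 .$$
From here on no smoothing in $z_1$ or $z_2$ is needed.

Partition $[0,1]^p$ into cubes of side $h$. All side lengths are rounded down to powers of $1/2$, and there is a single cube if $p=0$. Let $P_h$ and $P_h^+$ be the $L^2$ projections onto piecewise polynomials of degree at most $\lceil s\rceil$ and $3\lceil s\rceil$, respectively. They act on measures through their kernels. Take
$$h_0=(\log n/n)^{1/(2s+p)},\qquad h=n^{-2/(4s+p)},\qquad\check f=P_{h_0}\hat f_0,\qquad\hat g_j=\hat f_j-\check f\,dx .$$
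Define the symmetric $m$-linear forms
$$F_m(x)=\frac1{m!}\,\partial_Q^m\mathcal F\big(\mu_x,\nu_x,\tilde Q_x+\check f(x)\big),\qquad m=0,\dots,3.$$
The estimator is
$$\hat\theta=\int F_0\,dx+\int F_1(d\hat g_1)+\int F_2(P_h^+\hat g_1,P_h^+\hat g_2)\,dx+\hat R .\tag{11}$$
Here $\hat R=0$ if $s>p/4$. Otherwise $\hat R$ is the cubic correction of Lemma 3. We truncate $\hat\theta$ to a fixed compact interval with $\Theta$ in its interior, and set $\hat\theta=\tilde\theta$ if $\hat q$ is not positive. Let $\hat v$ be the sample variance of $\zeta_i=F_1(X_i)(W_i)$ over the part numbered $j=1$.

**Theorem 2.** *Under Assumptions 1–3 and A1–A3,*
$$\sup_{\mathcal P}E(\hat\theta-\theta)^2=O(r_n^2).$$
*If $s>p/4$, then $\sqrt{N/\hat v}\,(\hat\theta-\theta)$ converges to the standard normal distribution, uniformly over $\mathcal P$.*

**Proof of Theorem 2:** We condition on the two parts used for $\tilde\pi$, $\hat q$ and $\check f$, and work on the event of Lemma 2. Its complement contributes $O(1/n)$ to the mean squared error.

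On this event,
$$\|\tilde Q_x+f(x)-Q_x\|\le C\|\pi-\tilde\pi\|_\infty\|\hat q-q\|_\infty=o(n^{-1/2}).$$
Theorem 1 applies at each $x$ with $\epsilon=Cn^{-\kappa}$, and $\epsilon^{k+1}=o(n^{-1/2})$. Hence
$$\theta=\int\mathcal F\big(\mu_x,\nu_x,\tilde Q_x+f(x)\big)\,dx+o(n^{-1/2}).$$
Put $g=f-\check f$, so that $\|g\|_\infty=O(h_0^s)$. Taylor's formula gives
$$\theta=\int\{F_0+F_1(g)+F_2(g,g)+F_3(g,g,g)\}\,dx+O(h_0^{4s})+o(n^{-1/2}).\tag{12}$$

We compare (11) and (12) term by term. The linear terms differ by $N^{-1}\sum_i(\zeta_i-E\zeta_i)$, and the $\zeta_i$ are bounded. The maps $x\mapsto\mu_x,\nu_x,\tilde Q_x$ have bounded $C^s$ norms. By Lemma 2 and Theorem 1, so have $g$, $F_2$ and $F_3$ on each cube of side $h_0$. Lemma 3 therefore applies, and the quadratic terms differ by $O(h_0^sn^{-1/2}+h^{2s})$ in root mean square. If $s\le p/4$, the cubic terms differ by $O(h^{2s})$. If $s>p/4$, the cubic term in (12) is $O(h_0^{3s})=o(n^{-1/2})$. Since $h^{2s}\asymp n^{-4s/(4s+p)}$ and $h_0^{4s}=o(h^{2s})$, the first claim follows.

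For $s>p/4$ these bounds show that
$$\hat\theta-\theta=\frac1N\sum_i(\zeta_i-E\zeta_i)+o_P(n^{-1/2}).$$
It remains to bound the variance of $\zeta_i$ from below. We have $\zeta_i=w(Z_i)(Y_i-\tilde\pi(Z_i))/\hat q(Z_i)$, where $w(z)=F_1(x)(\delta_{\tilde A}\otimes\delta_{\tilde B})$. Theorem 1 with $\epsilon=0$ gives $\mathcal F(\mu,\nu,\psi_\theta\cdot(\mu\otimes\nu))=\theta$ on $\Theta$. Differentiating at $\tilde\theta$ and using $\|\check f\|_\infty=o(1)$, we obtain
$$\int w(z)\,\dot\psi_{\tilde\theta}(\tilde A+\tilde B)\,dz=1+o(1).$$
So $\int w^2dz$ is bounded away from zero. As $\pi$ is bounded away from 0 and 1, the same is true of the variance. The Berry–Esseen theorem and the consistency of $\hat v$ complete the proof. $\square$

## 5 Lower bounds

Let $\mathcal R_n=\inf\sup_{\mathcal P}E(\check\theta-\theta)^2$. The infimum is over all estimators $\check\theta$, which may use the durations, the causes and the true $q$.

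**Theorem 3.** *Under Assumptions 1 and 2 and A1, $\liminf_n\mathcal R_n/r_n^2>0$. Hence $\mathcal R_n\asymp r_n^2$ under the conditions of Theorem 2.*

**Theorem 4.** *Let Assumptions 1 and 2 and A1 hold. Suppose that, for some $k$, equation (2) has a solution with $\tau\ne0$ at an interior point $\theta_0$ of $\Theta$. If $\min(d_1,d_2)>2k\sigma$, then $n\mathcal R_n\to\infty$, whatever $p$ and $s$.*

For instance, take Lipschitz marginals, five excluded covariates for each risk and no shared ones. The variance of a gamma frailty (Example 1) can then be estimated at rate $n^{-1/2}$, while the parameter of an inverse Gaussian frailty (Example 6) cannot.

Both proofs compare two priors on $\mathcal P$, as in Birgé and Massart (1995) and Robins et al. (2009). Suppose that the priors have $\theta=\theta_0$ and $\theta=\theta_0+\delta$. If the resulting laws of the sample have squared Hellinger distance $\mathsf H^2\le1$, then $\mathcal R_n$ is at least an absolute constant times $\delta^2$ (Tsybakov, 2009, Chapter 2).

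To bound $\mathsf H^2$ we link observations with nearby covariates, in such a way that the connected clusters are independent given the covariates. Then $\mathsf H^2$ is at most the expected sum of the squared distances of the clusters. Suppose that an observation is linked to any given covariate value with probability at most $\rho_n$, where $n\rho_n\to0$. By counting spanning trees, the cluster of a given observation has size $j$ with probability at most
$$\binom{n-1}{j-1}j^{j-2}\rho_n^{j-1}\le(Cn\rho_n)^{j-1}.$$
If each cluster of size $j\ge2$ has squared distance at most $C^j\delta^2$, it follows that
$$\mathsf H^2\le n\mathsf H_1^2+O(n^2\rho_n\delta^2),\tag{13}$$
where $\mathsf H_1$ is the distance for a single observation.

Below, $t_0=t^*/2$, and $z_{j1}$ is the first coordinate of $z_j$.

**Proof of Theorem 3:** *Step 1: a base model.* Fix an interior $\theta_0$. Put $a_\theta=\phi_\theta(\psi_{\theta_0}(1/2))$ and $\chi_\theta(y)=\psi_\theta(a_\theta+y)$. For $\theta$ near $\theta_0$ this function is smooth on $y>-1/4$, and $\chi_\theta(0)$ does not depend on $\theta$.

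On $[0,t_0]$, let $S_2=1$ and let $S_1$ fall linearly from 1 to $\chi_\theta(0)$. On $[t_0,1]$, let $\phi_\theta(S_1)=a_\theta+\alpha$ and $\phi_\theta(S_2)=\beta$, where
$$\alpha=(t/t_0-1)(1/2+z_{11}),\qquad\beta=(t/t_0-1)(1/2+z_{21}).$$
The joint survival function is then $J(\alpha,\beta)=\chi_\theta(\alpha+\beta)$. After $t_0$, an observation has subdensities $-\partial_\alpha J\,\partial_t\alpha$ and $-\partial_\beta J\,\partial_t\beta$, and mass $J$ at $t=1$. These are bounded, bounded away from zero and smooth in $\theta$. Comparing two base models with $\delta=cn^{-1/2}$ proves the bound of order $1/n$.

From now on let $s<p/4$. Put $h=n^{-2/(4s+p)}$, $\epsilon=ch^s$ and $\delta=c'\epsilon^2$. Choose $m$ such that $\epsilon^{2m+1}\le1/n$.

*Step 2: imitating the change in $\theta$.* Let
$$\bar\chi_\theta(y,v)=\sum_{j=0}^m\chi_\theta^{(2j)}(y)\frac{(v/2)^j}{j!}.$$
We solve
$$\bar\chi_{\theta_0}\big(\alpha+\beta+\lambda(\alpha)+\lambda(\beta),\ \epsilon^2(\alpha^2+\beta^2)+2K(\alpha,\beta)\big)=\bar\chi_{\theta_0+\delta}\big(\alpha+\beta,\ \epsilon^2(\alpha^2+\beta^2)\big)\tag{14}$$
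on the square $[0,3/(2t_0)]^2$. Since $\chi'<0$, the implicit function theorem gives $\lambda$, with $\lambda(0)=0$, such that (14) holds for $\beta=0$ and $K=0$. Since $\chi''>0$, it then gives $K$, which vanishes on both axes.

Both solutions are smooth in $(\alpha,\beta,\delta,\epsilon)$ and vanish at $\delta=0$. They are therefore $O(\delta)$, as is each of their derivatives in $(\alpha,\beta)$. Hence $K=\epsilon^2\alpha\beta\varrho(\alpha,\beta)$ with $\|\varrho\|_{C^{10}}=O(c')$. Fix $c'$ small. The Fourier series of a smooth periodic extension of $\varrho$ gives
$$\varrho(\alpha,\beta)=\sum_{r\ge3}f_r(\alpha)g_r(\beta),\qquad\sum_{r\ge3}(\|f_r\|_{C^1}+\|g_r\|_{C^1})\le\tfrac12 .$$
Put $f_1=(1-\sum_{r\ge3}f_r^2)^{1/2}$, $g_2=(1-\sum_{r\ge3}g_r^2)^{1/2}$ and $f_2=g_1=0$.

*Step 3: the priors.* Take a smooth $w$ supported in $[-1,1]^p$ with $\sum_{\iota\in\mathbb Z^p}w(\cdot-\iota)^2=1$. Let $\xi_{r\iota}$ be independent copies of a bounded variable whose first $2m$ moments are standard normal. Gauss–Hermite quadrature provides such a variable. Define
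$$\xi_r(x)=\sum_\iota\xi_{r\iota}w(x/h-\iota),\qquad\eta_1=\epsilon\alpha\sum_r\xi_r(x)f_r(\alpha),\qquad\eta_2=\epsilon\beta\sum_r\xi_r(x)g_r(\beta).$$

The first prior has $\theta=\theta_0$ and replaces $\alpha$ and $\beta$ in the base model by $\alpha+\lambda(\alpha)+\eta_1$ and $\beta+\lambda(\beta)+\eta_2$. The second has $\theta=\theta_0+\delta$ and is constructed in the same way with $\lambda=0$ and $\varrho=0$. The perturbations vanish at $t_0$. They are $O(\epsilon)$ in $C^1$ as functions of $\alpha$ or $\beta$, and $O(c)$ in $C^s$ as functions of $x$. For small $c$ and large $n$ the marginals are thus monotone, and both priors are supported on $\mathcal P$.

*Step 4: the distance.* At every $x$, the first $2m$ moments of $\eta_1+\eta_2$ are those of a centred normal variable with variance $\epsilon^2(\alpha^2+\beta^2+2\alpha\beta\varrho)$. By Taylor's formula, the two prior means of $J$ equal the two sides of (14), up to $O(\epsilon^{2m+1})$ in $C^1$. Hence $n\mathsf H_1^2\to0$.

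Link two observations if $|X_i-X_j|_\infty\le2h$. Then $\rho_n=O(h^p)$, and $nh^p\to0$ because $s<p/4$. Under either prior, the density of one observation is the base density at $\theta_0$, plus a centred term of order $\epsilon$, plus $O(\epsilon^2)$. The two mixture densities of a cluster of size $j$ therefore differ by at most $C^j\epsilon^2$. Both are at least $C^{-j}$. By (13),
$$\mathsf H^2\le o(1)+Cn^2h^p\epsilon^4=o(1)+Cc^4,$$
with $C$ independent of $c$. This is below 1 for small $c$, and $\delta\asymp r_n$. $\square$

**Proof of Theorem 4:** By Lemma 1(iii) we may take $\tau=1$ and polynomials $U_m,V_m$. Moving constants from $V_m$ to $U_m$, we may assume $V_m(0)=0$.

Let $\alpha=1+z_{11}$ and let $\beta$ be as in the previous proof. On $[0,t_0]$, $S_2=1$ and $S_1$ falls linearly to $\psi_\theta(\alpha+\eta_1)$. On $[t_0,1]$, $S_1$ is constant and $\phi_\theta(S_2)=\beta+\eta_2(\beta)$. The perturbations $\eta_1,\eta_2$ are defined below. With $J(\beta)=\psi_\theta(\alpha+\eta_1+\beta+\eta_2(\beta))$, an observation has density $(1-J(0))/t_0$ before $t_0$, density $-J'(\beta)\partial_t\beta$ afterwards, and mass $J$ at $t=1$.

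Fix $\gamma>0$. Choose polynomials $\tilde V_m$, divisible by $\beta^m$, with $\|\tilde V_m'-V_m'\|_{L^2}\le\gamma$ on the range of $\beta$. Any polynomial $U$ is a linear combination of the powers $(1+jU)^m$, $j=0,\dots,m$. Hence
$$U_m=\sum_rc_{rm}f_r^m,\qquad\tilde V_m=\sum_rc'_{rm}g_r^m$$
for finitely many polynomials $f_r,g_r$ with $g_r(0)=0$.

Since $\min(d_1,d_2)>2k\sigma$, we can choose $h,\epsilon\to0$ with
$$nh^{\min(d_1,d_2)}\to0,\qquad\epsilon=o(h^\sigma),\qquad\sqrt n\,\epsilon^k\to\infty .$$
Partition $[0,1]^{d_j}$ into cubes of side $h$. Let $w_j(z_j)\in[0,1]$ vanish on their boundaries, have Lipschitz constant $O(1/h)$, and equal 1 outside a small fixed fraction of each cube. Put
$$\eta_1=\epsilon w_1\sum_r\xi_rf_r(\alpha),\qquad\eta_2=\epsilon w_2\sum_r\xi_r'g_r(\beta),$$
with separate independent variables $\xi_r,\xi_r'\in[-1,1]$ for each cube. These models lie in $\mathcal P$ for large $n$.

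Under the first prior, $\theta=\theta_0$ and all variables are uniform. Let $L_m$ be a polynomial with $E[L_m(\xi)\xi^j]=m!\,1\{j=m\}$ for uniform $\xi$ and $0\le j\le k$. Then
$$\epsilon^{-m}E[L_m(\xi)G(\epsilon\xi)]=G^{(m)}(0)+O(\epsilon\|G\|_{C^{k+1}}).\tag{15}$$
Under the second prior, $\theta=\theta_0+\delta$ with $\delta=c/(\gamma\sqrt n)$. The density of $\xi_r$ is multiplied by $1+\delta\sum_mc_{rm}\epsilon^{-m}L_m$, which is positive for large $n$. The density of $\xi_r'$ is changed likewise, using $c'_{rm}$.

Change $\theta$ and the densities one at a time and apply (15). The prior mean of $J$ changes by
$$\delta\Big\{\dot\psi_{\theta_0}+\sum_m(w_1^mU_m+w_2^m\tilde V_m)\psi_{\theta_0}^{(m)}\Big\}+o(\delta),$$
in $C^1$ as a function of $\beta$. Where $w_1=w_2=1$, equation (2) reduces the term in braces to $\sum_m(\tilde V_m-V_m)\psi_{\theta_0}^{(m)}$. If the exceptional fraction of each cube is small enough, it follows that $\mathsf H_1^2\le\delta^2(C\gamma^2+o(1))$, with $C$ independent of $\gamma$.

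Link two observations if they share a cube in $z_1$ or in $z_2$. Then $n\rho_n\to0$. By (15), the mixture densities of a cluster of size $j$ differ by at most $C_\gamma^j\delta$. So (13) gives $\mathsf H^2\le Cc^2+o(1)$. For a small $c$ that does not depend on $\gamma$, $\liminf n\mathcal R_n$ is therefore at least a constant times $\gamma^{-2}$. Now let $\gamma\to0$. $\square$

## References

Abbring, J.H. and Van den Berg, G.J. (2003) The identifiability of the mixed proportional hazards competing risks model. *Journal of the Royal Statistical Society B*, 65, 701–710.

Akhmedov, I. (2026) Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

Bickel, P.J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density. *Annals of Statistics*, 23, 11–29.

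Bonhomme, S., Jochmans, K. and Weidner, M. (2026) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chesher, A. (1991) The effect of measurement error. *Biometrika*, 78, 451–462.

Czado, C. and Van Keilegom, I. (2023) Dependent censoring based on parametric copulas. *Biometrika*, 110, 721–738.

Evdokimov, K. and Zeleneev, A. (2023) Simple estimation of semiparametric models with measurement errors. Working paper.

Heckman, J.J. and Honoré, B.E. (1989) The identifiability of the competing risks model. *Biometrika*, 76, 325–330.

Hiabu, M., Lo, S.M.S. and Wilke, R.A. (2023) Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 485–507.

Lo, S.M.S. and Wilke, R.A. (2024) A single risk approach to the semiparametric competing risks model with parametric Archimedean risk dependence. *Journal of Multivariate Analysis*, 201, 105276.

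Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Peetre, J. (1961) Another approach to elliptic boundary problems. *Communications on Pure and Applied Mathematics*, 14, 711–731.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1679–1706.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Shih, J.-H., Lo, S.M.S. and Wilke, R.A. (2026) Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tedesco, L. (2026) Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

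Tsiatis, A. (1975) A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*, 72, 20–22.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

Waterman, R.P. and Lindsay, B.G. (1996) Projected score methods for approximating conditional scores. *Biometrika*, 83, 1–13.

## Appendix

**Lemma 1.** *Let Assumption 2 hold and let $\omega\in\Omega$.*

*(i) The operator $\Lambda_\omega$ in (5) has closed range and finite dimensional kernel.*

*(ii) The map $(\tau,U,V)\mapsto(\tau,e)$, with $e_m=(U_m\mu,V_m\nu)$, is a bijection from the solutions of (2) onto this kernel. For every $r$, the $C^r(I)$ norms of $U_m$ and $V_m$ are at most $C_r(|\tau|+\|e\|)$, uniformly in $\omega$.*

*(iii) In every solution of (2), $U_m$ and $V_m$ are entire. If there is a solution with $\tau=1$, there is one in which they are polynomials, and (10) holds.*

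**Proof of Lemma 1:** The supports of $\mu$ and $\nu$ are nondegenerate intervals. By analyticity and linear independence, the Gram matrix of $\psi_\theta^{(m)}(a+\cdot)$, $m=1,\dots,k$, in $L^2(\nu)$ is invertible for every $a>0$. So there are linear combinations $K_j(a,\cdot)$ of these functions, with coefficients analytic in $a$, such that
$$\int K_j(a,b)\,\psi_\theta^{(m)}(a+b)\,\nu(db)=1\{j=m\}.$$
The value of $\Lambda_\omega(\tau,e)$ at the test function $G(a)K_j(a,b)$ is $u_j(G)-\int GU_j\,d\mu$, where
$$U_j(a)=-\tau\int K_j(a,b)\dot\psi_\theta(a+b)\,\nu(db)-\sum_mv_m\big(K_j(a,\cdot)\psi_\theta^{(m)}(a+\cdot)\big).$$
This function is smooth, and by compactness of $\Omega$ it obeys the bound in (ii). The same argument gives functions $V_j$. Consequently,
$$\|(\tau,e)\|\le C\Big\{\|\Lambda_\omega(\tau,e)\|+|\tau|+\sum_j(\|U_j\|_{C(I)}+\|V_j\|_{C(I)})\Big\}.$$
The map $(\tau,e)\mapsto(\tau,U,V)\in\mathbb R\times C(I)^{2k}$ is compact by the Arzelà–Ascoli theorem. A bounded operator $\Lambda$ that satisfies $\|y\|\le C(\|\Lambda y\|+\|Ky\|)$ for some compact $K$ has closed range and finite dimensional kernel (Peetre, 1961). This proves (i).

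For (ii) we use that $\dot\psi_\theta$, like $\psi_\theta$, is real analytic in $y$. The analyticity in Assumption 2(ii) is to be read as including this, and it holds in all the examples. Then $U_j$ and $V_j$ are analytic on $(0,\infty)$. On the kernel, $u_j=U_j\mu$ and $v_j=V_j\nu$. So (2) holds on the product of the two supports, and by analyticity for all $a,b>0$. The converse is immediate. The map is injective because an analytic function that vanishes on an interval is zero.

For (iii), apply $\partial_a-\partial_b$ to (2). This shows that the finite dimensional solution space is invariant under
$$\partial:(\tau,U,V)\mapsto(0,U',-V').$$
Hence $U_m$ and $V_m$ solve linear differential equations with constant coefficients, and are entire. For large $j$ the space is the direct sum of the kernel and the image of $\partial^j$, and $\tau=0$ on the image. So if $\tau=1$ occurs, it occurs in the kernel, which consists of polynomials. Letting $b\to0$ gives (10). $\square$

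**Lemma 2.** *Under the conditions of Theorem 2, there are estimators $\hat q$ and $(\tilde\theta,\tilde A,\tilde B)$, the latter satisfying A2, for which the following hold with probability $1-O(1/n)$, uniformly over $\mathcal P$.*

*(i) $\|\hat q-q\|_\infty\le n^{-1/2+\kappa/2}$, and $\hat q$ has bounded $C^s$ norm.*

*(ii) $\|\tilde\pi-\pi\|_\infty\le Cn^{-\kappa}$. For each $x$ there is a constant $c_x$ such that $A+c_x$ and $B-c_x$, which give the same $\pi$, are within $Cn^{-\kappa}$ of $\tilde A$ and $\tilde B$.*

*(iii) $\|\check f-f\|_\infty\le Ch_0^s$, and $f$ and $\check f$ have bounded $C^s$ norms on each cube of side $h_0$.*

**Proof of Lemma 2:** (i) Use the Legendre series estimator of degree $\lceil n^\lambda\rceil$ in each coordinate. By A1 its bias in $C^s$ decays faster than any power of $n$. By Hoeffding's inequality its stochastic error in $C^s$ is at most $n^{-1/2+C\lambda}$ with the required probability. Take $\lambda$ small.

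(ii) The function $\pi$ is Hölder continuous with exponent $s_0$. So the regressogram with cubes of side $(\log n/n)^{1/(2s_0+d)}$ has uniform error $O(n^{-\kappa})$ with the required probability. Let $\tilde\pi$ be a nearest function to it, in the supremum norm, in the compact class given by (1) and A2. This at most doubles the error.

Define
$$H(y)=\frac{\phi_{\tilde\theta}(\psi_\theta(y))-y}{\tilde\theta-\theta},$$
extended continuously by $-\dot\psi_\theta/\psi_\theta'$ at $\tilde\theta=\theta$. This analytic function is not affine on any interval. For $\tilde\theta\ne\theta$ the two copulas would otherwise coincide, and for $\tilde\theta=\theta$ Assumption 3(i) would fail. Let $a,a'$ range over one subinterval of $I$ of length $1/M$, and $b,b'$ over another. By compactness, the maximum of
$$|H(a+b)-H(a+b')-H(a'+b)+H(a'+b')|$$
is bounded away from zero, uniformly in the intervals and in $\theta,\tilde\theta$.

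On the other hand,
$$(\tilde\theta-\theta)H(A+B)=\tilde A+\tilde B-A-B+O(n^{-\kappa}),$$
and the additive terms on the right have zero double differences in $(z_1,z_2)$. Hence $\tilde\theta-\theta=O(n^{-\kappa})$, and then $\tilde A+\tilde B-A-B=O(n^{-\kappa})$. Take $c_x=\int(B-\tilde B)\,dz_2$.

(iii) The bound on the $C^s$ norm of $f$ follows from A1, A2, part (i) and the smoothness of $a\mapsto\delta_a$. So $P_{h_0}f-f=O(h_0^s)$.

Independent centred vectors $\xi_i$ in a Hilbert space, with $\|\xi_i\|\le b$ and $\sum_iE\|\xi_i\|^2\le v$, satisfy
$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le2\exp\{-t^2/(2v+2bt/3)\}$$
(Pinelis, 1994). Applied to the polynomial coefficients on each cube, this gives
$$\|\check f-P_{h_0}f\|_\infty\le C\{\log n/(nh_0^p)\}^{1/2}=O(h_0^s).$$
On each cube, $\check f$ thus differs from a Taylor polynomial of $f$ by a polynomial of size $O(h_0^s)$. By rescaling, this difference has bounded $C^s$ norm. $\square$

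**Lemma 3.** *Suppose that the $W_i$ are bounded and that $g$, $F_2$ and $F_3$ have bounded $C^s$ norms on each cube of side $h_0$. Then the quadratic term of (11) estimates $\int F_2(g,g)\,dx$ with mean squared error $O(\|g\|_\infty^2/n+h^{4s})$. If $s\le p/4$, there is an estimator $\hat R$ of $\int F_3(g,g,g)\,dx$ with mean squared error $O(h^{4s})$.*

**Proof of Lemma 3:** We first bound the bias and the variance for a general field $G(x)$ of bilinear forms and a general side length $h$.

Suppose that $\|G\|\le\gamma$ and that $G$ is within $\gamma h^s$ of a piecewise polynomial of degree $2\lceil s\rceil$. Let $g',g''$ be bounded and within $O(h^s)$ of piecewise polynomials of degree $\lceil s\rceil$. Then
$$\int G(g',g'')-\int G(P_h^+g',P_h^+g'')=\int G(g'-P_h^+g',g'')+\int G(P_h^+g',g''-P_h^+g'')=O(\gamma h^{2s}).\tag{16}$$
Indeed, each term pairs a residual of size $O(h^s)$, orthogonal to the range of $P_h^+$, with a function that lies within $O(\gamma h^s)$ of that range.

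Next let $P,P'$ be any of our projections with side at least $h$, or differences of two of them. Their kernels $K,K'$ are symmetric, with $\int|K(x,y)|\,dy\le C$ and $\int K(x,y)^2dy\le Ch^{-p}$. By the Schur test, $|K|$ defines a bounded operator on $L^2$. Hence
$$\iint\Big(\int\|G(x)\|\,|K(x,y)K'(x,y')|\,dx\Big)^2dy\,dy'\le Ch^{-p}\|G\|_{L^2}^2 .$$
This bounds the second moment of the kernel of the two-sample statistic below. The Schur test also bounds the second moments of its two linear parts by $C\|G\|_{L^2}^2\|g\|_\infty^2$. For $i\ne j$, the Hoeffding decomposition gives
$$\operatorname{Var}\int G(P\hat g_i,P'\hat g_j)\,dx\le C\|G\|_{L^2}^2\Big(\frac{\|g\|_\infty^2}n+\frac{h^{-p}}{n^2}\Big).\tag{17}$$
For our choice of $h$ we have $h^{-p}/n^2\asymp h^{4s}$. Taking $G=F_2$ proves the first claim.

Now let $s\le p/4$ and put $h_1=n^{-1/p}$, so that $h\le h_1\le h_0$ and $1/n=O(h^{4s})$. Write $g=l+r$ with $l=P_{h_1}g$. By symmetry,
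$$F_3(g,g,g)=F_3(l,g,g)+F_3(l,g,r)+F_3(l,r,r)+F_3(r,r,r).\tag{18}$$
In the first three terms, replace $l$ by $\hat l=P_{h_1}\hat g_1$. In position $j=2,3$, replace $g$ by $P_h^+\hat g_j$ and $r$ by $(P_h^+-P_{h_1})\hat g_j$.

By (16) with $G=F_3(l,\cdot,\cdot)$, the bias is $O(\|l\|_\infty h^{2s})$. For the variance, condition on $\hat g_1$ and use (17). We have $E\|\hat l\|_{L^2}^2\le C(1+h_1^{-p}/n)$, and the conditional mean has variance $O(1/n)$. The total variance is therefore at most
$$C\Big(1+\frac{h_1^{-p}}n\Big)\Big(\frac1n+\frac{h^{-p}}{n^2}\Big),\tag{19}$$
which is $O(h^{4s})$. The last term of (18) is $O(h_1^{3s})$ and is dropped if $h_1^3\le h^2$.

If $h_1^3>h^2$, put $h_2=h^{2/3}$ and $h_3=hh_1^{-1/2}$, so that $h_3\le h_2\le h_1$. Repeat the construction for $\int F_3(r,r,r)\,dx$, with $(h_2,h_3)$ in place of $(h_1,h)$ and $\hat g_j-P_{h_1}\hat g_j$ in place of $\hat g_j$. Since $\|P_{h_2}r\|_\infty=O(h_1^s)$, the bias is $O(h_1^sh_3^{2s})=O(h^{2s})$. The term that is now dropped is $O(h_2^{3s})=O(h^{2s})$. By (19), the variance is of order
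$$\frac{h_2^{-p}h_3^{-p}}{n^3}\asymp\frac{h^{-p}}{n^2}\cdot\frac{h^{-2p/3}}{n^{3/2}}=O(h^{4s}),$$
because $h^{-p}=O(n^2)$. We let $\hat R$ be the sum of the estimated terms. $\square$
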